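\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{principle}{Principle}
\DeclareMathOperator{\free}{free}
\newcommand{\Prog}{\mathbf{P}}
\newcommand{\Atoms}{\mathfrak{P}}
\newcommand{\Abd}{\mathfrak{A}}

\begin{document}
\title{Which Causal Knowledge Rules Represent:\\
Pearl's Axioms and the Stable Model Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pearl's Axioms and the Stable Model Semantics}
\institute{}
\maketitle

\begin{abstract}
Interventions in Pearl's causal models obey effectiveness, composition and
reversibility. The stable model semantics violates reversibility. This paper
determines which laws it obeys instead, for finite propositional programs
without integrity constraints or self-referring clauses. Reversibility has to
be given up only for pairs of atoms that are both true. For every program
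satisfying causal irrelevance, the stable model semantics is the least
semantics that obeys the remaining axioms, respects the structural equations,
and gives every intervention an outcome. Representation theorems identify
exactly which responses to interventions arise from normal programs and from
stratified programs. For programs in which no atom acts both positively and
negatively within its own feedback component, Pearl's requirement of a unique
outcome under every intervention is equivalent to totality of the well-founded
model under every intervention. For stratified programs, we obtain a sound and
complete axiomatization of interventions, whose validity problem is
coNP-complete, and a polynomial-time test for consistency with experiments.
\end{abstract}

\section{Introduction}

A causal model is tested by what it predicts about interventions. For
structural causal models~\cite{Pearl}, the laws governing these predictions are
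known. Galles and Pearl~\cite{GP} isolated effectiveness, composition and
reversibility, and Halpern~\cite{Halpern} built complete axiomatizations on
them.

R\"uckschlo\ss{} and Weitk\"amper~\cite{RW} propose stratified abductive logic
programs under the stable model semantics as causal models with feedback. They
support this proposal by philosophical principles of explanation. Their
motivating example, however, lies outside Pearl's axioms.

\begin{example}\label{ex:houses}
Let $f_k$ say that house $k$ burns, and let the abducible $s_k$ say that a fire
starts there. Fire spreads between the two houses:
\[
f_1\leftarrow s_1\qquad f_2\leftarrow s_2\qquad
f_1\leftarrow f_2\qquad f_2\leftarrow f_1 .
\]
Suppose that no fire starts. Forcing either house to burn makes the other burn.
Reversibility says that two values which produce each other in this way also
obtain without intervention. It thus predicts two burning houses, whereas the
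stable model predicts none.
\end{example}

Stratification does not mark the boundary of sensible causal models either.

\begin{example}\label{ex:crossing}
Two drivers reach a crossing. Let $p$ and $q$ say that the first and the second
driver proceed, and let the abducible $a$ say that the first has priority. A
driver proceeds when given priority or when the other waits:
\[
p\leftarrow a\qquad p\leftarrow\neg q\qquad
q\leftarrow\neg a\qquad q\leftarrow\neg p .
\]
This program is not stratified, but it has exactly one stable model under every
intervention.
\end{example}

This work characterizes the stable model semantics by the principles stated
below, all of which concern the outcomes of interventions. Programs are finite
and propositional, have no integrity constraints, and contain no clause whose
head occurs in its body.

Theorem~\ref{thm:least} derives the semantics itself. For a program satisfying
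causal irrelevance, it is the least way of giving every intervention an outcome
that respects the structural equations and
Principles~\ref{pr:eff}--\ref{pr:rev}. Theorem~\ref{thm:rep} shows that these
three principles describe exactly the programs of a language with double
negation. Adding functional mechanisms and Principle~\ref{pr:suff} describes
exactly the normal programs.

Theorems~\ref{thm:wf} and~\ref{thm:polar} treat \emph{polarized} systems, in
which no atom acts both positively and negatively within its own feedback
component. These include all stratified programs and
Example~\ref{ex:crossing}. Here Principles~\ref{pr:eff}--\ref{pr:uniq} force
every outcome to be constructed step by step, as a total well-founded model.
Foundedness of explanations, which is a postulate in~\cite{RW}, thus becomes a
consequence. Finally, Theorems~\ref{thm:strat} and~\ref{thm:data} give a
complete axiomatization and a decision procedure for stratified programs.

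\begin{principle}[Effectiveness]\label{pr:eff}
An atom takes the value it is forced to take.
\end{principle}
\begin{principle}[Composition]\label{pr:comp}
An outcome remains possible if an atom is forced to the value it has in that
outcome.
\end{principle}
\begin{principle}[Weak Reversibility]\label{pr:rev}
An outcome that is possible when either of two atoms is held fixed is possible
when neither is, provided that at least one of the two is false.
\end{principle}
\begin{principle}[Uniqueness]\label{pr:uniq}
Every intervention has exactly one outcome.
\end{principle}
\begin{principle}[Sufficient Causation]\label{pr:suff}
If some events occur unforced while everything else is held fixed, then the
fixed circumstances make it redundant to force at least one of them.
\end{principle}

\section{Preliminaries}

Fix a finite alphabet $\Atoms$, partitioned into abducibles $\Abd$ and internal
atoms $V$. A \textbf{world} is a set $\omega\subseteq\Atoms$ of true atoms.

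\subsection{Pearl's Axioms}

An \textbf{intervention} $i$ is a consistent set of literals that mentions
every abducible. It thus records the external circumstances together with the
forced values. The atoms it does not mention form the set
$\free(i)\subseteq V$. We write $i+l$ for $i\cup\{l\}$. For $F\subseteq V$, let
$\omega/F$ be the intervention that fixes all atoms outside $F$ at their values
in $\omega$.

The following notion describes predictions independently of any formalism. It
is essentially a generalized structural equations model~\cite{HP}.

\begin{definition}[Response Map]
A \textbf{response map} $R$ assigns a set $R(i)$ of worlds to each intervention
$i$. A world $\omega$ \textbf{sustains} $F\subseteq V$ if
$\omega\in R(\omega/F)$. The map satisfies
\begin{itemize}
\item \textbf{effectiveness} if every $\omega\in R(i)$ satisfies $i$, and every
world sustains $\emptyset$;
\item \textbf{composition} if a world that sustains $F$ sustains every subset
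of $F$;
\item \textbf{reversibility} if, for distinct $p,q\in F$, a world that sustains
both $F\setminus\{p\}$ and $F\setminus\{q\}$ sustains $F$;
\item \textbf{functionality} if $|R(i)|=1$ whenever $|\free(i)|=1$;
\item \textbf{existence} if $R(i)\neq\emptyset$ for all $i$, and
\textbf{uniqueness} if $|R(i)|=1$ for all $i$.
\end{itemize}
\end{definition}

An effective map is determined by which worlds sustain which sets. If it is
also functional, the \textbf{mechanism} of $p\in V$ is the Boolean function
$f_p$ that sends $\omega$ to the value of $p$ in the single element of
$R(\omega/\{p\})$. It does not depend on the value of $p$ in $\omega$. A world
sustains $\{p\}$ exactly if it satisfies the equation $p=f_p$. In Pearl's
semantics, a world sustains $F$ exactly if it satisfies the equations of all
atoms in $F$.

An atom $q$ \textbf{promotes} $p$ if, in some world, switching $q$ from false
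to true switches $f_p$ from false to true. It \textbf{prevents} $p$ if, in some
world, this switches $f_p$ from true to false. The \textbf{influence graph} of
$R$ has a positive edge $q\to p$ in the first case and a negative edge in the
second.

\subsection{Abductive Logic Programming}

A \textbf{normal clause} $h\leftarrow B$ has a head $h\in V$ and a set $B$ of
literals as its body. We require that $B$ does not mention $h$. A
\textbf{normal program} $\Prog$ is a set of normal clauses. Its
\textbf{dependence graph} has a positive edge $q\to h$ if $q$ occurs in the
body of a clause for $h$, and a negative edge if $\neg q$ does.

In an \textbf{extended program}, bodies may also contain expressions
$\neg\neg q$, and the head may occur under single or double
negation~\cite{LTT}. One can read $\neg\neg q$ as $\neg\bar q$, where $\bar q$
is a hidden atom that is defined by $\bar q\leftarrow\neg q$ and never
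intervened on.

As in~\cite{RW}, the program $\Prog_i$ results from deleting the clauses whose
heads are fixed by $i$ and adding the positive literals of $i$ as facts. Let
$R_{\Prog}(i)$ be the set of its stable models~\cite{GL}. A clause
\textbf{supports} a set $U$ in $\omega$ if its head lies in $U$, its body is
true in $\omega$, and no atom of $U$ occurs unnegated in its body. By the
description of stable models through unfounded sets~\cite{SZ}, a world $\omega$
that satisfies $i$ lies in $R_{\Prog}(i)$ if and only if, for $F=\free(i)$,
\begin{enumerate}
\item[(S1)] no clause with head in $F\setminus\omega$ has a body that is true
in $\omega$, and
\item[(S2)] every non-empty $U\subseteq F\cap\omega$ is supported in $\omega$
by some clause.
\end{enumerate}
If $\Prog$ is normal, then $R_{\Prog}$ is functional, and $f_p$ is the
disjunction of the bodies of the clauses for $p$. We call these the mechanisms
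of $\Prog$. They are the structural equations that~\cite{RW} associates with
$\Prog$.

\begin{definition}[Stratified and Polarized Graphs]
A \textbf{component} of a signed graph is a strongly connected component. The
graph is \textbf{stratified} if no negative edge lies within a component. It is
\textbf{polarized} if no atom has both a positive and a negative edge into its
own component. These terms apply to programs through their dependence graphs
and to response maps through their influence graphs.
\end{definition}

Both properties pass to subgraphs. A stratified program has exactly one stable
model~\cite{GL}, so its response map satisfies uniqueness. By
splitting~\cite{LT}, intervening on $q$ in such a program can change $p\neq q$
only if there is a path from $q$ to $p$.

\begin{definition}[Well-Founded Programs]
Let $\Prog$ be normal. A \textbf{step} at an intervention $i$ is one of the
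following operations.
\begin{enumerate}
\item[(W1)] Add $h$ to $i$, where $h$ is free and has a clause whose body is
contained in $i$.
\item[(W2)] Add $\neg h$ to $i$ for all $h\in U$. Here $U\subseteq\free(i)$ is
non-empty, and every clause with head in $U$ has a body literal contradicted by
$i$ or an unnegated body atom in $U$.
\end{enumerate}
The program is \textbf{well-founded} if a step is possible at every
intervention that has a free atom.
\end{definition}

Iterating these steps from $i$ constructs the well-founded model of $\Prog_i$
in polynomial time. If that model is total, it is the only stable
model~\cite{VRS,DV}. Since each step produces another intervention, $\Prog$ is
well-founded exactly if every $\Prog_i$ has a total well-founded model.

\subsection{Causal Irrelevance}

Call $\Prog$ \textbf{consistent} if it has a stable model for every choice of
the abducibles. For $S\subseteq\Atoms$, let $\Atoms^{>S}$ be the set of
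descendants of $S$ that lie outside $S$. Following~\cite{RW}, a consistent
program satisfies \textbf{causal irrelevance} if $R_{\Prog}(i)\neq\emptyset$
whenever $\free(i)$ has the form $\Atoms^{>S}$. It satisfies
\textbf{non-interference} if forcing values on a set $S\subseteq V$ never
changes the set of restrictions of its stable models to the atoms outside
$S\cup\Atoms^{>S}$. Causal irrelevance implies
non-interference~\cite[Theorem~5]{RW}.

\section{Problem Statement}

Example~\ref{ex:houses} shows that Pearl's axioms are unsound for logic
programs. This leaves three questions. Do laws of intervention single out the
stable model semantics? Which response maps do normal and stratified programs
represent? And which programs meet the requirement of unique outcomes that Pearl
places on causal models?

\section{Main Results}

\subsection{Deriving the Stable Model Semantics}

\begin{definition}[Weak Reversibility]
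A response map satisfies \textbf{weak reversibility} if the condition of
reversibility holds in all worlds in which $p$ or $q$ is false. It is
\textbf{admissible} if it satisfies effectiveness, composition and weak
reversibility.
\end{definition}

\begin{lemma}\label{lem:sound}
The response map of every extended program is admissible.
\end{lemma}
\begin{proof}
Conditions (S1) and (S2) hold for $F=\emptyset$ and pass from $F$ to its
subsets. This gives effectiveness and composition. Let $\omega$ sustain
$F\setminus\{p\}$ and $F\setminus\{q\}$, where $p\neq q$ and $p\notin\omega$.
Then (S1) holds for $F$, because the two sets cover $F$. Condition (S2) holds
because $F\cap\omega=(F\setminus\{p\})\cap\omega$.~\qed
\end{proof}

Weak reversibility allows false atoms to be examined one at a time.

\begin{lemma}\label{lem:release}
In an admissible map, $\omega$ sustains $F$ if and only if it sustains
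$F\cap\omega$ and sustains $\{p\}$ for every $p\in F\setminus\omega$.
\end{lemma}
\begin{proof}
Necessity is composition. For sufficiency, use induction on $|F|$. There is
nothing to prove if $F\subseteq\omega$ or $|F|\le1$. Otherwise choose
$p\in F\setminus\omega$ and $q\in F\setminus\{p\}$. By composition,
$F\setminus\{p\}$ and $F\setminus\{q\}$ inherit the condition, so $\omega$
sustains both. Now apply weak reversibility.~\qed
\end{proof}

Causal irrelevance is also an axiom about response maps. The next observation
answers the question of~\cite{RW} whether it is equivalent to non-interference.

\begin{proposition}\label{prop:irr}
For a consistent normal program $\Prog$, causal irrelevance, non-interference,
and existence for $R_{\Prog}$ are equivalent.
\end{proposition}
\begin{proof}
Existence contains causal irrelevance as a special case, and the latter implies
non-interference. No abducible lies in $S\cup\Atoms^{>S}$ for $S\subseteq V$.
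Under non-interference, every choice of the abducibles therefore retains a
stable model after any intervention.~\qed
\end{proof}

\begin{theorem}[Characterization of the Semantics]\label{thm:least}
Let $\Prog$ be a normal program, and let $\mathcal R$ be the class of
admissible, functional response maps that satisfy existence and have the
mechanisms of $\Prog$. Then $R_{\Prog}(i)\subseteq R(i)$ for all
$R\in\mathcal R$ and all $i$.

If $\Prog$ satisfies causal irrelevance, then $R_{\Prog}$ is the least member
of $\mathcal R$, and no other member satisfies uniqueness.
\end{theorem}
\begin{proof}
Let $R\in\mathcal R$, $\omega\in R_{\Prog}(i)$ and $F=\free(i)$. By existence,
there is some $\omega'\in R(\omega/(F\cap\omega))$. By effectiveness,
$\omega'\subseteq\omega$ and
$U:=\omega\setminus\omega'\subseteq F\cap\omega$. By composition, $\omega'$
satisfies the equation of every atom in $F\cap\omega$.

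Suppose that $U\neq\emptyset$. By (S2), some clause supports $U$ in $\omega$.
Its unnegated body atoms lie in $\omega\setminus U=\omega'$. Its negated body
atoms are false in $\omega$, and hence in $\omega'$. So its body is true in
$\omega'$ while its head is false, which violates the equation of the head.

Thus $\omega'=\omega$, and $\omega$ sustains $F\cap\omega$ in $R$. By (S1),
$\omega$ satisfies the equation of every $p\in F\setminus\omega$.
Lemma~\ref{lem:release} yields $\omega\in R(i)$.

Under causal irrelevance, $R_{\Prog}\in\mathcal R$ by Lemma~\ref{lem:sound} and
Proposition~\ref{prop:irr}. If $R\in\mathcal R$ satisfies uniqueness, then
$\emptyset\neq R_{\Prog}(i)\subseteq R(i)$ forces equality.~\qed
\end{proof}

In general, stable models depend on how the mechanisms are written as clauses.
The class $\mathcal R$ does not, which has the following consequence.

\begin{corollary}\label{cor:syntax}
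Two normal programs that satisfy causal irrelevance and have the same
mechanisms have the same stable models under every intervention.
\end{corollary}

\subsection{What Rules Represent}

A clause can be given a meaning purely in terms of interventions: once its body
is enforced, enforcing its head makes no difference.

\begin{definition}[Valid Clauses]
A normal clause $h\leftarrow B$ is \textbf{valid} in $R$ if $R(j)=R(j+h)$ for
every intervention $j\supseteq B$ that leaves $h$ free.

The map $R$ satisfies \textbf{sufficient causation} if, whenever $\omega$
sustains a non-empty set $F\subseteq\omega$, the clause $h\leftarrow\omega/F$
is valid for some $h\in F$.
\end{definition}

In particular, a fact $h$ states that forcing $h$ never changes anything.

\begin{theorem}[Representation]\label{thm:rep}
Let $R$ be a response map.
\begin{enumerate}
\item[(a)] It is the response map of an extended program if and only if it is
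admissible.
\item[(b)] It is the response map of a normal program if and only if it is
admissible, functional, and satisfies sufficient causation. In this case the
valid clauses form the greatest normal program with response map $R$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:release}, two admissible maps coincide as soon as they agree,
in every world, on which false singletons and which sets of true atoms are
sustained.

(a) Necessity is Lemma~\ref{lem:sound}. Let $R$ be admissible. For a world
$\omega$, let $\chi_\omega$ consist of $\neg\neg q$ for $q\in\omega$ and
$\neg q$ for $q\notin\omega$. This body is true only in $\omega$ and has no
unnegated atom. Let $\Prog$ consist of the following clauses, for all $\omega$:
\begin{align*}
&p\leftarrow\chi_\omega
&&\text{if $p\in V\setminus\omega$ and $\omega$ does not sustain $\{p\}$,}\\
&p\leftarrow(\omega\setminus U),\ \chi_\omega
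&&\text{if $p\in U\subseteq V\cap\omega$ and $\omega$ sustains $U$.}
\end{align*}
By (S1), the maps $R$ and $R_{\Prog}$ agree on false singletons. Let
$F\subseteq V\cap\omega$ be non-empty. If $\omega$ sustains $F$ in $R$, it
sustains every non-empty $U\subseteq F$, and the clauses for $U$ support $U$.
So (S2) holds. Conversely, a clause that supports $F$ in $\omega$ stems from a
sustained set $U$ with $(\omega\setminus U)\cap F=\emptyset$. Then
$F\subseteq U$, and $\omega$ sustains $F$ in $R$ by composition.

(b) Let $\Prog$ be normal. We show that each of its clauses $h\leftarrow B$ is
valid in $R_{\Prog}$. Let $j\supseteq B$ leave $h$ free. If
$\omega\in R_{\Prog}(j)$, then $h\in\omega$ by (S1), so
$\omega\in R_{\Prog}(j+h)$ by composition. If $\omega\in R_{\Prog}(j+h)$, only
the sets $U$ containing $h$ remain to be checked in (S2) for $j$. The clause
supports each of them, since $j$ fixes all its body atoms.

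If $\omega$ sustains a non-empty $F\subseteq\omega$, some clause supports $F$.
Its body mentions no atom of $F$ and is therefore contained in $\omega/F$.
Enlarging a body preserves validity, so sufficient causation holds.

Conversely, let $R$ have the stated properties, and let $\Prog$ be the set of
valid clauses. Consider $p\in V\setminus\omega$. If a valid clause for $p$ has
a body that is true in $\omega$, then $R(\omega/\{p\})=\{\omega\cup\{p\}\}$,
and $\omega$ does not sustain $\{p\}$. If $\omega$ does not sustain $\{p\}$,
functionality gives the same equation, so $p\leftarrow\omega/\{p\}$ is valid.
Hence $R$ and $R_{\Prog}$ agree on false singletons.

Now let $F\subseteq V\cap\omega$. If $\omega$ sustains $F$ in $R$, composition
and sufficient causation provide a valid clause supporting each non-empty
$U\subseteq F$. So (S2) holds. For the converse, assume (S2) and use induction
on $|F|$, the empty set being trivial. Some valid clause $h\leftarrow B$
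supports $F$, and $B\subseteq\omega/F$. Therefore
$R(\omega/F)=R(\omega/(F\setminus\{h\}))$, and this set contains $\omega$ by
induction.

Thus $R=R_{\Prog}$. Every normal program with this response map consists of
valid clauses, so $\Prog$ is the greatest one.~\qed
\end{proof}

\begin{example}\label{ex:lugano}
Consider the structural equations
\[
p:=q\lor\neg r\qquad q:=r\lor\neg p\qquad r:=p\lor\neg q .
\]
Fixing any atom makes one of the other two mechanisms constant. Without
intervention, the only solution is $\{p,q,r\}$. Under Pearl's semantics, this
system therefore satisfies uniqueness and is admissible. Sufficient causation
fails for $F=\{p,q,r\}$, since no mechanism is constant. So no normal program
over these atoms represents it.
\end{example}

\subsection{Uniqueness Forces Well-Foundedness}

A program can have a unique stable model although its well-founded model is
entirely undefined. For polarized programs, interventions always expose such a
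coincidence.

\begin{theorem}[Uniqueness and Well-Foundedness]\label{thm:wf}
A polarized normal program has exactly one stable model under every
intervention if and only if it is well-founded.
\end{theorem}
\begin{proof}
Well-founded programs satisfy uniqueness. Conversely, let $R_{\Prog}$ satisfy
uniqueness, and suppose that no step is possible at some $i$ with
$F:=\free(i)\neq\emptyset$.

\emph{Reduction to one component.} Among the components that meet $F$, choose
one, $C$, that cannot be reached from any other. The clauses with head in
$C\cap F$ mention no free atom outside $C$. Fix the atoms of $F\setminus C$
arbitrarily. A step at the resulting intervention would also be possible at
$i$. We may thus assume that $F\subseteq C$.

\emph{Reduction to the negated atoms.} Take the clauses with head in $F$ whose
bodies are not contradicted by $i$, and delete the literals of $i$ from their
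bodies. Call the resulting program $\mathbf Q$. Let $N\subseteq F$ be the set
of atoms that occur negated in $\mathbf Q$. By polarization, no atom of $N$
occurs unnegated in a body of $\mathbf Q$.

For $X\subseteq N$, form the reduct of $\mathbf Q$: delete the clauses that
contain $\neg q$ for some $q\in X$, and then delete all remaining negative
literals. Let $L(X)\subseteq F$ be its least model. We claim that
\begin{equation}\label{eq:extremes}
L(\emptyset)=F\qquad\text{and}\qquad L(N)=\emptyset .
\end{equation}
Indeed, if $F\setminus L(\emptyset)$ were non-empty, it would permit step (W2).
If $L(N)$ were non-empty, $\mathbf Q$ would contain a fact, permitting step
(W1). In particular, $N\neq\emptyset$.

Let $s(X)$ be the symmetric difference of $X$ and $L(X)\cap N$. Suppose that
$j$ extends $i$ by fixing the atoms of a set $E\subseteq N$. Since atoms of $N$
never occur unnegated in a body, replacing their clauses does not affect the
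derivation of any other atom in a reduct. Hence a world $\omega$ that satisfies
$j$ is stable for $\Prog_j$ exactly if $X:=\omega\cap N$ satisfies
\[
\omega\cap(F\setminus N)=L(X)\setminus N
\qquad\text{and}\qquad s(X)\subseteq E .
\]
So the stable models of $\Prog_j$ correspond bijectively to the sets
$X\subseteq N$ that agree with $j$ on $E$ and satisfy $s(X)\subseteq E$.

\emph{Counting.} There are $2^{|E|}$ ways to fix the atoms of $E$, and each
yields exactly one stable model. Thus
\[
|\{X\subseteq N : s(X)\subseteq E\}|=2^{|E|}
\qquad\text{for all }E\subseteq N .
\]
By induction on $|E|$, each $E$ equals $s(X)$ for exactly one $X$, as its
$2^{|E|}-1$ proper subsets account for all but one of the sets counted. But
(\ref{eq:extremes}) gives $s(\emptyset)=N=s(N)$, although
$N\neq\emptyset$.~\qed
\end{proof}

\begin{remark}
Every normal program becomes polarized if each literal $\neg q$ is replaced by
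$\neg q'$, where $q'$ is a new mediator with the clause $q'\leftarrow q$. On the
original atoms, this changes neither stable nor well-founded models. So an
arbitrary normal program is well-founded whenever uniqueness also holds under
interventions on these mediators.
\end{remark}

The result can be stated without presupposing a program. For an effective,
functional map $R$, let $\Prog(R)$ contain the clause $p\leftarrow B$ for every
prime implicant $B$ of $f_p$. This program has the mechanisms of $R$. If $q$
occurs in a prime implicant of $f_p$, then $q$ promotes $p$, since it could
otherwise be dropped. Likewise, $\neg q$ occurs only if $q$ prevents $p$. So
the dependence graph of $\Prog(R)$ is a subgraph of the influence graph of $R$.
Conversely, for every normal $\Prog$, the influence graph of $R_{\Prog}$ is a
subgraph of the dependence graph of $\Prog$.

\begin{theorem}[Representation of Polarized Maps]\label{thm:polar}
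A response map is admissible, satisfies uniqueness, and is polarized if and
only if it is the response map of a polarized, well-founded normal program.
\end{theorem}
\begin{proof}
The map of such a program has these properties by Lemma~\ref{lem:sound} and the
preceding discussion. Conversely, let $R$ have them. The program
$\Prog:=\Prog(R)$ is polarized, and $R_{\Prog}(i)\subseteq R(i)$ by
Theorem~\ref{thm:least}. By Theorem~\ref{thm:wf}, it suffices to prove
equality.

Let $R(i)=\{\omega\}$ and $F=\free(i)$. We show $\omega\in R_{\Prog}(i)$ by
induction on $|F|$. For $|F|\le1$, this holds because the mechanisms agree. Let
$|F|\ge2$ and suppose that $\omega\notin R_{\Prog}(i)$. By composition and
induction, $\omega$ sustains every proper subset of $F$ in $R_{\Prog}$. Weak
reversibility of $R_{\Prog}$ then implies $F\subseteq\omega$. Consequently, $F$
is unsupported in $\omega$, while each non-empty proper subset $U$ is
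supported.

A clause supporting such a $U$ does not support $F$, so it has an unnegated
body atom in $F\setminus U$. Hence $F$ is strongly connected by positive edges,
and every atom of $F$ has a positive edge into $F$. By polarization, none has a
negative edge into $F$. So $\Prog_i$ is stratified and has a stable model. This
model lies in $R(i)$ and thus equals $\omega$, a contradiction.~\qed
\end{proof}

For polarized maps, Principle~\ref{pr:suff} therefore follows from
Principles~\ref{pr:eff}--\ref{pr:uniq}. Example~\ref{ex:lugano} shows that this
needs polarization. In Theorem~\ref{thm:wf}, even one exceptional atom is too
many.

\begin{example}\label{ex:flipped}
In the following program, only $p$ occurs with both signs:
\[
p\leftarrow\neg q\qquad p\leftarr r\qquad
q\leftarrow p,r\qquad r\leftarrow\neg p,\neg q .
\]
Once any atom is fixed, steps determine the others. Forcing $p$ yields $\{p\}$,
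and forcing $\neg p$ yields $\{r\}$. By composition, these are the only
candidates for a stable model without intervention, and only $\{p\}$ is stable.
So uniqueness holds. Yet no step is possible at the empty intervention. There
is no fact, and the first and last clause keep $p$ and $r$ out of any set $U$
in (W2), after which the third keeps out $q$.
\end{example}

Although uniqueness asserts the existence of exponentially many models, its
failure always has a short certificate, with or without polarization.

\begin{proposition}\label{prop:conp}
Deciding whether a normal program has exactly one stable model under every
intervention is coNP-complete. Hardness holds for polarized programs.
\end{proposition}
\begin{proof}
A certificate consists of $i$, a free atom $p$, and worlds
$\omega_0\in R_{\Prog}(i+\neg p)$ and $\omega_1\in R_{\Prog}(i+p)$ of which
both or neither lie in $R_{\Prog}(i)$. It can be checked in polynomial time.
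Under uniqueness, composition rules it out. If uniqueness fails, choose an
offending $i$ with the fewest free atoms, and any free $p$. Then $\omega_0$ and
$\omega_1$ exist and are unique, and
$R_{\Prog}(i)\subseteq\{\omega_0,\omega_1\}$ by composition. They form a
certificate.

For hardness, take a CNF formula $c_1\land\dots\land c_m$ over the abducibles.
Use the clause $g_0\leftarrow\neg g_m$ and the clauses
$g_k\leftarrow g_{k-1},l$ for all literals $l$ of $c_k$. This program is
polarized. A satisfying assignment leaves a cycle with one negation and no
stable model. Any other assignment disables all clauses for some $g_k$, which
leaves an acyclic program under every intervention.~\qed
\end{proof}

\subsection{The Logic of Stratified Programs}

Following Halpern~\cite{Halpern}, consider Boolean combinations of statements
$[i]p$, read as ``$p$ would be true under $i$''. Write $[i]\neg p$ for
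$\neg[i]p$. A truth assignment to all these statements is the same as a
response map with uniqueness. For distinct $p,q\in V$, let $q\dashv p$ and
$q\leadsto p$ abbreviate
\[
\bigvee_i\big([i+\neg q]p\land[i+q]\neg p\big)
\qquad\text{and}\qquad
\bigvee_i\neg\big([i+\neg q]p\leftrightarrow[i+q]p\big),
\]
respectively, where $i$ ranges over the interventions with $\free(i)=\{p,q\}$.
The first says that $q$ prevents $p$, the second that $q$ promotes or prevents
$p$. Consider the following axiom schemes:
\begin{enumerate}
\item[(E)] $[i]l$, for $l\in i$;
\item[(C)] $[i]l\to\big([i]p\leftrightarrow[i+l]p\big)$, for literals $l$ on
free atoms;
\item[(H)] $[i+\neg p]\neg q\land[i+\neg q]\neg p\to[i]\neg p$, for distinct
free $p,q$;
\item[(S)] $\neg\big(p_0\dashv p_1\land p_1\leadsto p_2\land\dots\land
p_k\leadsto p_0\big)$, for distinct $p_0,\dots,p_k\in V$ and $k\ge1$.
\end{enumerate}
Schemes (E) and (C) are effectiveness and composition. Scheme (S) forbids
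feedback through prevention. Scheme (H) is reversibility for two false values
only. It expresses the intuition behind Example~\ref{ex:houses}: if protecting
either house would save the other, then there is no fire.

\begin{theorem}[Completeness for Stratified Programs]\label{thm:strat}
A response map with uniqueness satisfies (E), (C), (H) and (S) if and only if
it is the response map of a stratified normal program. Hence a formula holds in
all stratified normal programs over $\Atoms$ if and only if it follows from
these schemes in propositional logic.
\end{theorem}
\begin{proof}
The map of a stratified program satisfies (E) and (C) by Lemma~\ref{lem:sound},
and (S) because its influence graph is stratified. Under the premise of (H),
composition shows that $i+\neg p$ and $i+\neg q$ both have the same outcome as
$i+\neg p+\neg q$. By weak reversibility, this is also the outcome of $i$.

Conversely, let $R$ satisfy the schemes. By (S), the program $\Prog:=\Prog(R)$
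is stratified. We prove $R(i)=R_{\Prog}(i)$ by induction on the size of
$F=\free(i)$. For $|F|\le1$, the mechanisms agree. Let $|F|\ge2$,
$R(i)=\{\omega\}$ and $R_{\Prog}(i)=\{\omega^*\}$, and suppose that
$\omega\neq\omega^*$.

Let $l$ be a literal on an atom of $F$. By induction, the two maps agree at
$i+l$. By composition, their common outcome is $\omega$ if $\omega\models l$,
and it is $\omega^*$ if $\omega^*\models l$. Hence $\omega$ and $\omega^*$
differ on every atom of $F$.

Now take distinct $p,q\in F$. In $\Prog_i$, forcing $q$ to its value in
$\omega$ changes the outcome from $\omega^*$ to $\omega$, and so changes $p$.
There is thus a path from $q$ to $p$. It follows that $F$ lies in one
component, and that no clause with head in $F$ negates an atom of $F$.
Therefore $\omega^*$ is the least world that satisfies $i$ and these clauses.
By composition, $\omega$ satisfies the equations of all atoms of $F$, so
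$\omega^*\subseteq\omega$.

As the two worlds differ throughout $F$, all atoms of $F$ are false in
$\omega^*$ and true in $\omega$. Then $R(i+\neg p)=R(i+\neg q)=\{\omega^*\}$,
and (H) makes $p$ false in $\omega$, a contradiction.

The last claim follows from completeness of propositional logic, since the
truth assignments that satisfy the schemes are exactly those induced by
stratified programs.~\qed
\end{proof}

Usually only a few outcomes are known. A \textbf{record} is a list of pairs
$(i_k,\omega_k)$, $1\le k\le m$, with $\omega_k\models i_k$. A program
\textbf{reproduces} the record if $\omega_k\in R_{\Prog}(i_k)$ for all $k$.

\begin{theorem}[Consistency with Experiments]\label{thm:data}
It is decidable in polynomial time whether some stratified normal program
reproduces a given record. If so, such a program with at most $m|V|$ clauses
can be constructed in polynomial time.
\end{theorem}
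\begin{proof}
Call a clause \emph{unrefuted} if there is no $k$ for which its head is free in
$i_k$ and false in $\omega_k$, while its body is true in $\omega_k$. Enlarging
the body preserves this property. By (S1), all clauses of a program that
reproduces the record are unrefuted.

Let $\Abd\subseteq W\subseteq\Atoms$ and $U\subseteq\Atoms\setminus W$. Write
$B_k(W)$ for the set of literals over $W$ that are true in $\omega_k$. Define
$D_k(W,U)$ as follows. Start with the set $D$ of those atoms of $U$ that $i_k$
forces to be true. As long as possible, add to $D$ an atom
$h\in(U\cap\omega_k)\setminus D$ for which
\begin{equation}\label{eq:clause}
h\leftarrow D,\ B_k(W)
\end{equation}
is unrefuted. Since larger bodies remain unrefuted, the result does not depend
on the order of the additions and is monotone in $U$. Call $U$ a \emph{layer
over} $W$ if $D_k(W,U)=U\cap\omega_k$ for all $k$.

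To find the greatest layer over $W$, start with $U=\Atoms\setminus W$ and
repeatedly delete an atom that lies in $(U\cap\omega_k)\setminus D_k(W,U)$ for
some $k$. The process ends with a layer, and by monotonicity it never deletes
an atom of any layer.

The algorithm starts with $W=\Abd$ and adds the greatest layer to $W$ until
that layer is empty. It accepts if $W=\Atoms$. This takes polynomial time.

Suppose that it accepts. Collect the clauses~(\ref{eq:clause}) used in
computing $D_k(W,U)$ for the added layers $U$. There is at most one for each
pair $(k,h)$. Their bodies mention only earlier layers and, positively, the
layer of the head, so they form a stratified program. They are unrefuted, which
gives (S1). Given a non-empty subset of $\free(i_k)\cap\omega_k$, take the
earliest layer it meets, and its first element added to $D$ in that layer. The
clause of this element supports the subset, which gives (S2).

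Conversely, let a stratified $\Prog$ reproduce the record, and let
$\Abd\subseteq W\subsetneq\Atoms$. We show that there is a non-empty layer over
$W$. Among the components not contained in $W$, choose one, $C$, that cannot be
reached from any other. Put $U=C\setminus W$. Suppose that
$U_0:=(U\cap\omega_k)\setminus D_k(W,U)$ is non-empty for some $k$. Its atoms
are free in $i_k$, so a clause of $\Prog$ supports it in $\omega_k$. The body
of this clause mentions only atoms of $W\cup U$, and by stratification it
negates only atoms of $W$. It is therefore contained in
$D_k(W,U)\cup B_k(W)$. As the clause is unrefuted, its head would have been
added to $D_k(W,U)$, a contradiction.~\qed
\end{proof}

\begin{corollary}
With the alphabet as part of the input, deciding whether a formula holds in all
stratified normal programs is coNP-complete.
\end{corollary}
\begin{proof}
To refute a formula, guess an outcome for each intervention it mentions and
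apply Theorem~\ref{thm:data}. For hardness, take $\Abd=\emptyset$ and replace
each atom $p$ of a propositional formula by $[\emptyset]p$. Programs consisting
of facts realize all truth assignments.~\qed
\end{proof}

\section{Conclusion and Related Work}

For finite programs satisfying causal irrelevance, Theorem~\ref{thm:least}
obtains the stable model semantics from Pearl's axioms by exempting pairs of
true atoms from reversibility. Theorems~\ref{thm:rep}, \ref{thm:polar}
and~\ref{thm:strat} determine what the resulting formalisms can say about
interventions. Theorem~\ref{thm:wf} shows that, for polarized programs, Pearl's
criterion for a causal model agrees with the totality criterion of the
well-founded semantics.

The closest axiomatizations are those of Galles and Pearl~\cite{GP} and
Halpern~\cite{Halpern}, whose language and recursiveness scheme are the pattern
for Theorem~\ref{thm:strat}. Zhang~\cite{Zhang} compares such logics with that
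of Lewis, and Halpern and Peters~\cite{HP} axiomatize classes of generalized
structural equations models. These works do not treat stable models. Composition
and reversibility also resemble the consistency and converse consistency that
Peleg and Tijs~\cite{PT} use to characterize Nash equilibrium.

Causal readings of rules have been based on explanation~\cite{BL,RW} and on
temporal processes~\cite{VDB,W}. The approach of~\cite{RW} has been extended to
probabilistic programs~\cite{RW26}. The present account assumes neither
explanations nor processes. Eiter et al.~\cite{EFPTW} characterize which sets
of SE- and UE-models are realized by various classes of programs. This is the
nearest counterpart of Theorem~\ref{thm:rep}, with the addition of rules or
facts in place of interventions. The use of prime implicants to remove
dependence on syntax corresponds to the ultimate semantics of Denecker et
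al.~\cite{DMT}.

Papadimitriou and Yannakakis~\cite{PY} characterize totality at the level of
dependence graphs, and construct stable models by tie-breaking when there are
no odd cycles. Theorem~\ref{thm:wf} concerns individual programs and permits
odd cycles. Its counting step is the bijectivity of the outmap of a unique sink
orientation, due to Szab\'o and Welzl~\cite{SW}. Up to complementing variables,
the mechanisms of Examples~\ref{ex:lugano} and~\ref{ex:flipped} are the
three-party process without causal order studied by Baumeler and
Wolf~\cite{BW}.

For programs that are not polarized, Proposition~\ref{prop:conp} locates the
complexity of recognizing uniqueness but gives no efficient way to find the
outcome. Whether it can be found in polynomial time remains open. The results
also do not cover infinite or probabilistic programs.

\end{document}
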